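# On the Geometric Rank of Stable Set Relaxations, Forbidden Forests, and the Power of Local Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *geometric rank* of a relaxation of the stable set polytope is the least $p$ for which the $\ell_p$-norm is maximized at an integral point. Brieden and Gritzmann showed that the edge inequalities and the rank inequalities on $k$ vertices give geometric rank at most $1+\log(n/k)$ for every graph on $n$ vertices. We ask which forbidden induced subgraphs $H$ make these inequalities essentially stronger, and show that they are exactly the forests.

If $H$ contains a cycle, the worst-case rank on $H$-free graphs remains of order $1+\log(n/k)$. If $H$ is a forest with at least three vertices, it is of order $\log n/\log k$, provided that $\log k\le(\log n)^{1-\epsilon}$ for a fixed $\epsilon>0$. For larger $k$ we determine it up to a factor $O(\log\log k)$. The theta body behaves similarly: its worst-case rank is $O(\log n/\log\log n)$ if $H$ is a forest, and of order $\log n$ otherwise. The main tool is a local-to-global theorem for stable sets in graphs without an induced forest $H$ that needs no fixed bound on the clique number.

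## 1 Introduction and main results

Let $G=(V,E)$ be a graph with vertices $v_1,\dots,v_n$. For $W\subset V$ let $\alpha(W)$ be the largest size of a stable subset of $W$, and set $\alpha(G)=\alpha(V)$. For $2\le k\le n$ let $P_k(G)$ consist of all $x=(\xi_1,\dots,\xi_n)^T\in[0,1]^n$ with

$$\xi_i+\xi_j\le 1\quad\text{for }\{v_i,v_j\}\in E,\qquad\quad \sum_{v_i\in W}\xi_i\le\alpha(W)\quad\text{for }W\subset V,\ |W|=k .$$

If $P\subset P_2(G)$ is compact and convex and contains the incidence vectors of all stable sets, its *geometric rank* is

$$g(P)=\min\{p\ge1:\ \|x\|_p^p\le\alpha(G)\text{ for all }x\in P\}.$$

Thus $g(P)$ is the first exponent for which norm maximization over $P$ yields the stability number.

Brieden and Gritzmann [BG03] introduced this notion for polytopes and proved that

$$g(P_k(G))\le 1+\log(n/k).\tag{1}$$

(Throughout, $\log$ is to base 2.) They left open for which classes of graphs much better estimates hold. In (1) the parameter $k$ has little effect: even the inequalities on $\sqrt n$ vertices only halve the bound. We ask whether a single forbidden induced subgraph can change the way in which the rank depends on $k$. A graph is *$H$-free* if it has no induced subgraph isomorphic to $H$, and we study

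$$g_H(n,k)=\max\{g(P_k(G)):\ G\text{ is an }H\text{-free graph on }n\text{ vertices}\}.$$

The closest earlier results concern the conjecture of Gyárfás [Gyá75] and Sumner [Sum81] that, for a forest $H$, the $H$-free graphs of fixed clique number have bounded chromatic number. Nguyen, Scott and Seymour [NSS24] proved the bound $n^{o(1)}$, and Bierbaumer and Bucić [BB26] improved it to a polylogarithmic one. Combined with Lemma 2.1 below, either result gives the asymptotics of $g_H(n,k)$ for *fixed* $k$.

For growing $k$, however, all clique numbers up to $k$ matter, and they have to enter the estimates polynomially. The polynomial version of the Gyárfás–Sumner conjecture would give $g_H(n,k)=O(\log n/\log k)$. That version is known only for special forests; see e.g. [Ngu25]. Our main result holds unconditionally for every forest.

**Theorem 1.1.** *Let $H$ be a graph with at least three vertices, and let $0<\epsilon<1$. There are positive constants $c,C$, depending only on $H$, and $C_\epsilon$, depending only on $H$ and $\epsilon$, such that the following holds for all $n\ge k\ge2$.*

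1. *If $H$ is a forest, then*
$$\frac{\log n}{\log k}\ \le\ g_H(n,k)\ \le\ C\,\frac{\log n}{\log k}\,(1+\log\log k).$$
*If in addition $\log k\le(\log n)^{1-\epsilon}$, then $g_H(n,k)\le C_\epsilon\log n/\log k$.*

2. *If $H$ contains a cycle, then $c\,(1+\log(n/k))\le g_H(n,k)\le1+\log(n/k)$.*

So excluding a forest turns the difference of $\log n$ and $\log k$ essentially into their quotient. For $k=\lceil 2^{\sqrt{\log n}}\rceil$ the worst-case rank drops from $\Theta(\log n)$ to $\Theta(\sqrt{\log n})$, and for $k=\lceil\sqrt n\rceil$ it drops to $O(\log\log n)$. The following characterization is immediate.

**Corollary 1.2.** *Let $H$ have at least three vertices, let $\delta>0$, and let $k=k(n)\le n^{1-\delta}$ tend to infinity. Then $g_H(n,k)=o(\log n)$ if and only if $H$ is a forest.*

For growing $k$ the given presentation of $P_k(G)$ is no longer of polynomial size. The same division of graphs $H$ appears, however, for a tractable relaxation. The *theta body* $\mathrm{TH}(G)$ consists of all $x$ for which there are vectors $z_0,\dots,z_n$ with

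$$z_0^Tz_0=1,\qquad z_0^Tz_i=z_i^Tz_i=\xi_i\ \text{ for }i\ge1,\qquad z_i^Tz_j=0\ \text{ for }\{v_i,v_j\}\in E .$$

It satisfies all clique inequalities, and its weak separation problem is solvable in polynomial time [LS91, GLS93].

**Theorem 1.3.** *Let $H$ be a fixed graph with at least three vertices. The maximum of $g(\mathrm{TH}(G))$ over the $H$-free graphs on $n$ vertices is*

1. *$O(\log n/\log\log n)$ if $H$ is a forest;*
2. *$\Theta(\log n)$ if $H$ contains a cycle.*

Behind Theorem 1.1 lies a problem of Erdős and Hajnal and of Linial and Rabinovich (see [LR94, BuS23]): how large is $\alpha(G)$ if any $k$ vertices contain a large stable set? For graphs without an induced forest $H$ we prove the following.

**Theorem 1.4.** *Let $H$ be a forest and $0<\epsilon<1$. There are constants $C=C(H)$ and $C_\epsilon=C_\epsilon(H)$ with the following property. Let $G$ be an $H$-free graph on $N$ vertices, where $2\le k\le N\le n$, let $\rho\ge2$, and suppose that any $k$ vertices of $G$ contain a stable set of size at least $k/\rho$. Then*

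$$\alpha(G)\ge N\,(\rho\log k)^{-C\log n/\log k}.$$

*If $\log k\le(\log n)^{1-\epsilon}$, then also $\alpha(G)\ge N\rho^{-C_\epsilon\log n/\log k}$.*

Note that $\rho$, and with it the clique number, may be a small power of $n$. For $N=n$, $k=\lceil\sqrt n\rceil$ and $\rho=n^\delta$ with fixed $\delta>0$ we obtain $\alpha(G)\ge n^{1-O(\delta)}$ for large $n$.

Two gaps remain. We do not remove the factor $\log\log k$ for the largest values of $k$, and we have no matching lower bound for Part 1 of Theorem 1.3.

## 2 The geometric rank and the level sets of feasible points

The geometric rank is defined by an exact inequality, whereas our combinatorial estimates lose large factors. The next lemma absorbs such losses into the exponent. The choice of the index $l$ is adapted from the proof of (1) in [BG03].

**Lemma 2.1.** *Let $x\in P_k(G)$ and $r\ge0$. Suppose that $\alpha(W)\ge q^r|W|$ whenever $0<q\le1/2$, $|W|\ge k$, and $\xi_i\ge q$ for all $v_i\in W$. Then $\|x\|_p^p\le\alpha(G)$ for $p=r+3+\log(r+1)$.*

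*Proof.* Write $\alpha=\alpha(G)$ and assume $\xi_1\ge\dots\ge\xi_n$. Let $l$ be the largest integer in $[1,n-k]$ with $\xi_l+\xi_{l+k}>1$, and let $l=0$ if there is none. By the edge inequalities, none of $v_1,\dots,v_l$ has a neighbor among $v_1,\dots,v_{l+k}$. Setting

$$\beta=\alpha-\sum_{i\le l}\xi_i=(\alpha-l)+\sum_{i\le l}(1-\xi_i),$$

we therefore have

$$\sum_{i=l+1}^{l+k}\xi_i\le\alpha(\{v_{l+1},\dots,v_{l+k}\})\le\alpha-l\le\beta .$$

If $l=n-k$, this gives $\|x\|_p^p\le\|x\|_1\le\alpha$.

Otherwise let $b=\xi_{l+k+1}$. The maximality of $l$ yields $\xi_{l+1}\le1-b$. Hence $b\le1/2$ and

$$\sum_{i=l+1}^{l+k}\xi_i^p\le(1-b)\beta.\tag{2}$$

For $0<q\le b$ the set $W_q=\{v_i: i>l,\ \xi_i\ge q\}$ has more than $k$ elements. A vertex $v_i$ with $i\le l$ can have a neighbor in $W_q$ only if $1-\xi_i\ge q$. All other vertices among $v_1,\dots,v_l$ can be added to any stable subset of $W_q$, so

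$$\alpha(W_q)\le\alpha-l+\frac1q\sum_{i\le l}(1-\xi_i)\le\frac\beta q .$$

The hypothesis gives $|W_q|\le\beta q^{-r-1}$, and thus

$$\sum_{i>l+k}\xi_i^p\le\int_0^bp\,q^{p-1}|W_q|\,dq\le\beta\,\frac{p}{p-r-1}\,b^{p-r-1}\le b\beta.\tag{3}$$

In the last step we used $b^{p-r-2}\le1/(2r+2)$ and $p/(p-r-1)\le2r+2$. From (2) and (3) we conclude that $\|x\|_p^p\le\sum_{i\le l}\xi_i+\beta=\alpha$. □

## 3 Stable sets in graphs without an induced tree

In this section and the next, $H$ is a forest with $t\ge3$ vertices. This is no restriction for Theorem 1.4, since $H$ may be enlarged. Joining a new vertex to one vertex of each component of $H$ gives a tree $T$ on $t+1$ vertices, and every $H$-free graph is $T$-free. The *Hall ratio* $\mathrm{hr}(G)$ is the maximum of $|W|/\alpha(W)$ over all nonempty $W\subset V$. We write $[i]=\{1,\dots,i\}$.

An *isolating sequence* of length $m$ in $G$ consists of nonempty sets

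$$V=W_0\supset W_1\supset\dots\supset W_m\qquad\text{and}\qquad A_i\subset W_{i-1}\setminus W_i\quad(i\in[m])$$

such that each $v\in W_i$ has exactly one neighbor $c_i(v)$ in $A_i$. Since $c_i(v)\in W_{i-1}$, for every $J=\{j_1<\dots<j_s\}\subset[i]$ the map

$$c_J=c_{j_1}\circ\dots\circ c_{j_s}$$

is defined on $W_i$. The sequence is *clean* if, for each $i$ and all nonempty $J,J'\subset[i]$ with at most $t$ elements,

$$c_J=c_{J'}\text{ on }W_i\qquad\text{or}\qquad c_J(W_i)\cap c_{J'}(W_i)=\emptyset.\tag{4}$$

For $j<i$ we write $j\prec i$ if $c_j\circ c_i=c_j$ on $W_i$. In a clean sequence, $j\not\prec i$ implies $c_j(c_i(v))\ne c_j(v)$ for all $v\in W_i$.

**Lemma 3.1.** *Suppose that a clean isolating sequence of length $m$ has a set $I\subset[m]$ of $t$ indices no two of which are related by $\prec$. Then $G$ contains an induced copy of $T$.*

*Proof.* Let $J,J'$ be distinct subsets of $I$ whose only common element is $j=\min(J\cup J')$, and let $i=\max(J\cup J')$. We first show by induction on $i$ that

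$$c_J(v)\ne c_{J'}(v)\qquad\text{for all }v\in W_i.\tag{5}$$

Since $J\ne J'$, we have $i>j$, and we may assume $i\in J\setminus J'$. Put $J_0=J\setminus\{i\}$. If $J_0=J'$, both sets equal $\{j\}$, and (5) follows from $j\not\prec i$. Otherwise $c_{J_0}$ and $c_{J'}$ differ on $W_{i-1}$ by induction, so by (4) their images of $W_{i-1}$ are disjoint. Both $v$ and $c_i(v)$ lie in $W_{i-1}$, whence $c_J(v)=c_{J_0}(c_i(v))\ne c_{J'}(v)$.

Now identify the vertices of $T$ with $I\cup\{m+1\}$ so that $m+1$ is the root and the parent $j^+$ of any other vertex $j$ is larger than $j$. Choose $\varphi(m+1)\in W_m$ and define

$$\varphi(j)=c_j(\varphi(j^+))\qquad(j\in I).$$

For vertices $j<i$ of $T$ we have $\varphi(j)\in A_j$ and $\varphi(i)\in W_{i-1}\subset W_j$. Thus $\varphi$ is well defined and injective, and it maps edges to edges.

Let $j<i$ with $i\ne j^+$, and let $a$ be the last common vertex of the paths from the root to $i$ and to $j^+$. Let $J$ consist of $j$ and the vertices after $a$ on the path to $j^+$. Let $J'$ consist of $j$ and the vertices after $a$ on the path to $i$. These sets are distinct, meet only in their least element $j$, and lie in $[a-1]$. By (5),

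$$\varphi(j)=c_J(\varphi(a))\ne c_{J'}(\varphi(a))=c_j(\varphi(i)).$$

As $c_j(\varphi(i))$ is the only neighbor of $\varphi(i)$ in $A_j$, the vertices $\varphi(i)$ and $\varphi(j)$ are not adjacent. □

The next proof uses two familiar devices: isolation by sampling at a dyadic rate (cf. [VV86]), and the random bipartition that yields large stable sets in shift graphs.

**Lemma 3.2.** *Let $G$ have maximum degree at most $\Delta$, where $\Delta\ge2$. A clean isolating sequence of length $i-1$ with $\alpha(W_{i-1})<|W_{i-1}|/2$ can be extended to a clean one of length $i$ with*

$$|W_i|\ge\frac{|W_{i-1}|}{32\cdot5^{\,i^{2t}}\log\Delta}.$$

*Proof.* More than half of the vertices of $G[W_{i-1}]$ are not isolated. So for some integer $s\ge1$, at least $|W_{i-1}|/(4\log\Delta)$ of them have a degree $d$ with $2^{s-1}\le d<2^s$ in that graph. Put each vertex of $W_{i-1}$ into $A_i$ independently with probability $2^{-s}$. A vertex of such a degree $d$ lies outside $A_i$ and has exactly one neighbor in it with probability $d\,2^{-s}(1-2^{-s})^d\ge1/8$. Hence we can fix $A_i$ and a set $U\subset W_{i-1}\setminus A_i$ of at least $|W_{i-1}|/(32\log\Delta)$ vertices, each with exactly one neighbor in $A_i$.

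There are at most $i^{2t}$ pairs $J,J'$ in (4), and we treat them in turn. If $c_J$ and $c_{J'}$ agree on at least a fifth of the current set $U$, we keep just that part. Otherwise we color $V$ red and blue at random and keep those $v\in U$ for which $c_J(v)$ is red and $c_{J'}(v)$ is blue. For some coloring at least a fraction $\frac45\cdot\frac14=\frac15$ of $U$ is kept, and the two images are now disjoint. Both alternatives in (4) pass to subsets, so the final set can serve as $W_i$. □

**Theorem 3.3.** *There is a constant $C_0=C_0(t)$ such that the following holds for every $H$-free graph $G$ of maximum degree at most $\Delta$, where $\Delta\ge2$.*

1. *If $\rho\ge1$ and $\alpha(S)\ge|S|/\rho$ for every set $S$ contained in the neighborhood of a vertex, then $\mathrm{hr}(G)\le C_0(\rho\log\Delta)^t$.*
2. *If $G$ has clique number at most $\omega$, then $\log\mathrm{hr}(G)\le t\omega\log\log\Delta+C_0\,\omega^{2t+1}$.*

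*Proof.* The hypotheses pass to induced subgraphs, so it suffices to bound $|V|/\alpha(G)$. Starting with $W_0=V$, we apply Lemma 3.2 until $\alpha(W_m)\ge|W_m|/2$.

For Part 1 we shrink each new set $W_i$ once more before continuing. Every fiber of $c_i$ lies in a neighborhood, and we keep only a largest stable subset of it. This costs a factor of at most $\rho$ and leaves the sequence clean. For $j<i$ and $v\in W_i$, the adjacent vertices $v$ and $c_i(v)$ of $W_j$ now lie in different fibers of $c_j$. So $j\prec i$ never holds, and Lemma 3.1 gives $m<t$. Multiplying the losses proves Part 1.

For Part 2 note that $\prec$ is transitive. Indeed, if $j\prec i\prec a$ and $v\in W_a$, then

$$c_j(c_a(v))=c_j(c_i(c_a(v)))=c_j(c_i(v))=c_j(v).$$

Fix $v\in W_m$. If $j\prec i$, then $c_j(v)=c_j(c_i(v))$ is adjacent to $c_i(v)$. Thus a chain yields a clique of the same size and has at most $\omega$ elements. By Lemma 3.1, an antichain has fewer than $t$ elements. Hence $m\le t\omega$, and

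$$\log\frac{|V|}{\alpha(G)}\le1+m\,(5+\log\log\Delta)+m^{2t+1}\log5 .$$

This proves Part 2. □

For fixed $\omega$, Part 2 yields the polylogarithmic bound of [BB26]. We claim no priority for that bound, and the arguments may overlap. What we need here is the explicit dependence on $\rho$ and $\omega$. In particular, for all $H$-free graphs $F$ with at most $n$ vertices,

$$\log\mathrm{hr}(F)=O\big(\sqrt{\log n}\big)\quad\text{if }F\text{ has clique number at most }(\log n)^{1/(4t+2)}.\tag{6}$$

*Proof of Part 1 of Theorem 1.3.* Let $x\in\mathrm{TH}(G)\subset P_2(G)$, let $0<q\le1/2$, and let $W$ be a nonempty set on which all coordinates of $x$ are at least $q$. By the clique inequalities, $G[W]$ has clique number at most $1/q$. If $1/q\le(\log n)^{1/(4t+2)}$, then (6) gives $\alpha(W)\ge q^{O(\sqrt{\log n})}|W|$. Otherwise $\alpha(W)\ge1\ge q^r|W|$ for $r=(4t+2)\log n/\log\log n$. Lemma 2.1 with $k=2$ completes the proof. □

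The same argument applies to $P_k(G)$ when $k\le(\log n)^{1/(4t+2)}$. Put $L=\log n/\log k$. If $q\le1/k$, then $q^L|W|\le1$. If $q>1/k$, then $W$ contains no clique of size $k$, and (6) applies. So for large $n$ we may take $r=L$, and obtain $g_H(n,k)\le L+3+\log(L+1)$. In this range the lower bound of Theorem 1.1 is thus asymptotically exact.

## 4 Reducing to graphs of maximum degree $k$

The inequalities of $P_k(G)$ control neighborhoods only when these have at most $k$ vertices. The following lemma, valid for all graphs, reduces matters to that case. As in [NSS24], we lower the maximum degree in stages. Each stage uses the algorithm of Kleitman and Winston [KW82] to pass from stable sets in a random sample to a sparse set in the whole graph, much as in property testing [BlS23].

**Lemma 4.1.** *Let $G$ be a graph on $N$ vertices, where $2\le k\le N$, and let $\lambda\ge1$. If every induced subgraph of maximum degree at most $k$ has Hall ratio at most $\lambda$, then*

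$$\alpha(G)\ge N\,(32\lambda)^{-4\log N/\log k}.$$

*Proof.* If $k\le(32\lambda)^4$, the right-hand side is at most 1. So let $\sqrt k>1024\lambda^2$.

Consider an induced subgraph $F$ with $f$ vertices and maximum degree at most $D$, where $D\ge k$. Put $d=D/\sqrt k$, and let $M$ be the largest order of an induced subgraph of $F$ with maximum degree less than $d$. We claim that

$$M\ge f/(4\lambda).\tag{7}$$

Let $S$ contain each vertex of $F$ independently with probability $\pi=k/(4D)$. By Markov's inequality, a given vertex lies in $S$ and has at most $k$ neighbors in $S$ with probability at least $3\pi/4$. These vertices induce a graph of maximum degree at most $k$, so

$$\mathbb E\,\alpha(S)\ge\frac{3\pi f}{4\lambda}.\tag{8}$$

For an upper estimate, fix an ordering of $V(F)$. Given a stable set $I$, start with $U=V(F)$ and $Z=\emptyset$. As long as $F[U]$ has a vertex of degree at least $d$, remove the first such vertex $v$ from $U$. If $v\in I$, also remove its neighbors from $U$ and add $v$ to $Z$. At the end,

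$$Z\subset I\subset Z\cup U,\qquad Z\cap U=\emptyset,\qquad|Z|\le f/d,\qquad|U|\le M .$$

The procedure runs identically with $Z$ in place of $I$, so $U=U(Z)$ is determined by $Z$. Summing over all sets $Z$ that can arise, we get

$$2^{\alpha(S)}\le\sum_{Z\subset S}2^{|Z|+|S\cap U(Z)|}.$$

With $\theta=1/(16\lambda)$ it follows that

$$\mathbb E\,2^{\alpha(S)}\le(1+\pi)^M\sum_{|Z|\le f/d}(2\pi)^{|Z|}\le(1+\pi)^M\,\theta^{-f/d}\,(1+2\pi\theta)^f .$$

Take natural logarithms, apply Jensen's inequality and (8), and divide by $\pi f$. Since $\frac34\ln2>\frac12$ and $\pi d=\sqrt k/4$, we obtain

$$\frac1{2\lambda}\le\frac Mf+\frac{4\ln(16\lambda)}{\sqrt k}+\frac1{8\lambda}\le\frac Mf+\frac1{16\lambda}+\frac1{8\lambda}.$$

This proves (7).

Now start with $F=G$ and $D=N$, and put $L=\log N/\log k$. After $\lceil2L-2\rceil\le2L-1$ applications of (7) the maximum degree is at most $k$. One more use of the hypothesis gives $\alpha(G)\ge N(4\lambda)^{-2L}$. □

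*Proof of Theorem 1.4.* Put $L=\log n/\log k\ge1$. If $N\le2k$, then $\alpha(G)\ge k/\rho\ge N\rho^{-2}$, and both assertions hold. So let $N>2k$.

Call a set $S$ *poor* if $|S|\le k$ and $\alpha(S)<|S|/(2\rho)$. Take a maximal family of pairwise disjoint poor sets. Its union has fewer than $k$ elements. Otherwise some subfamily would have a union $U$ with $k\le|U|<2k$ and $\alpha(U)<k/\rho$, contrary to the hypothesis. Deleting the union leaves a graph $G'$ with more than $N/2$ vertices and no poor set.

By Part 1 of Theorem 3.3, every induced subgraph of $G'$ of maximum degree at most $k$ has Hall ratio at most $\lambda=C_0(2\rho\log k)^t$. Lemma 4.1 gives

$$\alpha(G)\ge\frac N2\,(32\lambda)^{-4L}.$$

As $\rho\log k\ge2$, this is the first assertion.

Now let $\log k\le(\log n)^{1-\epsilon}$, so that $L\ge(\log n)^\epsilon$, and put $\delta=\epsilon/(2t+2)$. If $\rho\ge(\log n)^\delta$, then $\log k\le\rho^{1/\delta}$, and the second assertion follows from the first. If $k\le2\rho$, it is trivial, because $\rho^{2L}\ge k^L=n$.

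In the remaining case $G'$ has clique number at most $2\rho$, since a clique of size $\lfloor2\rho\rfloor+1\le k$ would be poor. As $\rho<(\log n)^\delta$, Part 2 of Theorem 3.3 yields

$$\log\frac N{\alpha(G)}\le1+2t\rho\log\log n+C_0(2\rho)^{2t+1}=O\big((\log n)^\epsilon\big)=O(L\log\rho),$$

with constants depending only on $t$ and $\epsilon$. □

*Proof of Part 1 of Theorem 1.1.* The complete graph $K_n$ is $H$-free, and $P_k(K_n)$ contains $(1/k,\dots,1/k)^T$. Its rank $p$ therefore satisfies $nk^{-p}\le1$, which is the lower bound.

For the upper bounds let $G$ be $H$-free and $x\in P_k(G)$, and let $q$ and $W$ be as in Lemma 2.1. The inequalities of $P_k(G)$ show that any $k$ vertices of $W$ contain a stable set of size at least $qk$. So Theorem 1.4 applies to $G[W]$ with $\rho=1/q\ge2$. Since $\log k\le\rho^{\log\log k}$, the hypothesis of Lemma 2.1 holds with

$$r=C\,\frac{\log n}{\log k}\,(1+\log\log k).$$

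If $\log k\le(\log n)^{1-\epsilon}$, it also holds with $r=C_\epsilon\log n/\log k$. In either case $g(P_k(G))\le2r+4$, and the assertion follows after adjusting the constants. □

## 5 The geometric rank for graphs without short cycles

One construction gives both remaining lower bounds. It applies the random method of Erdős [Erd59, Erd62] to a blow-up of a standard example for the weakness of the theta function (cf. [KMS98]).

For a multiple $s$ of 8 let $F_s$ be the graph on $\{-1,1\}^s$ in which two points are adjacent if they differ in exactly $3s/4$ coordinates. By a theorem of Frankl and Rödl [FR87], there is an absolute constant $0<\gamma\le1$ such that $\alpha(F_s)\le2^{(1-\gamma)s}$ for all sufficiently large such $s$.

**Lemma 5.1.** *For every $t\ge3$ there are $c,R_0>0$ with the following property. If $k\ge2$ and $n/k\ge R_0$, then some graph $G$ on $n$ vertices has no cycle of length at most $t$ and satisfies*

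$$\alpha(G)\le n\,(n/k)^{-c}\qquad\text{and}\qquad(1/3,\dots,1/3)^T\in P_k(G)\cap\mathrm{TH}(G).$$

*Proof.* Put $R=n/k$. Let $s$ be the largest multiple of 8 with $N=2^s\le R^{1/(8t)}$, and set $d=N^5$. Divide $2n$ vertices into $N$ classes of size at most $4n/N$, one for each vertex of $F_s$. Join vertices from adjacent classes independently with probability $d/n$. Consider the following events.

(a) Any two subsets of size at least $n/N^2$ of two adjacent classes are joined by an edge.

(b) There are at most $n$ cycles of length at most $t$.

(c) For $1\le l\le k$, any $l$ vertices span fewer than $3l/2$ edges.

Event (a) fails with probability at most $16^n\exp(-nN)$. The expected number of cycles in (b) is at most $t(2d)^t\le t2^tR^{5/8}$, so (b) fails with probability at most $t2^tR^{-3/8}$. For (c) note that $ld\le n$ and $d^3\le R^{5/8}$. Given $l$ vertices, there are at most $l^j$ ways to choose $j=\lceil3l/2\rceil$ pairs among them. Hence (c) fails with probability at most

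$$\sum_{l=1}^k\Big(\frac{6n}l\Big)^l\Big(\frac{ld}n\Big)^{3l/2}\le\sum_{l\ge1}\big(6R^{-3/16}\big)^l .$$

For large $R$ we can therefore fix an outcome with all three properties. Delete $n$ vertices, including one from each cycle of length at most $t$, and call the resulting graph $G$.

By (a), the classes that contain at least $n/N^2$ vertices of a stable set of $G$ form a stable set of $F_s$. Thus

$$\alpha(G)\le N^{1-\gamma}\cdot\frac{4n}N+\frac nN\le5nN^{-\gamma}.$$

Since $N\ge R^{1/(8t)}/256$, this is at most $nR^{-c}$ for $c=\gamma/(16t)$ and large $R$.

By (c), every nonempty subgraph on at most $k$ vertices has a vertex of degree at most 2. Any $k$ vertices thus induce a 3-colorable graph, and $(1/3,\dots,1/3)^T\in P_k(G)$.

Finally, let $y_i$ be the point of $\{-1,1\}^s$ that labels the class of $v_i$, divided by $\sqrt s$. These are unit vectors with $y_i^Ty_j=-1/2$ for all edges $\{v_i,v_j\}$. Take a unit vector $z_0$ orthogonal to all of them and set $z_i=(z_0+\sqrt2\,y_i)/3$. Then $z_0^Tz_i=z_i^Tz_i=1/3$, and $z_i^Tz_j=0$ for all edges. So $(1/3,\dots,1/3)^T\in\mathrm{TH}(G)$. □

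*Proof of Part 2 of Theorems 1.1 and 1.3.* The upper bounds follow from (1) and $\mathrm{TH}(G)\subset P_2(G)$.

Let $H$ have $t$ vertices and contain a cycle. If $n/k\ge R_0$, the graph $G$ of Lemma 5.1 is $H$-free. The geometric rank $p$ of either $P_k(G)$ or $\mathrm{TH}(G)$ satisfies

$$n\,3^{-p}\le\alpha(G)\le n(n/k)^{-c},$$

that is, $p\ge c\log(n/k)/\log3$. Taking $k=2$ proves the assertion for the theta body. For Theorem 1.1 only the case $n/k<R_0$ remains, and there the trivial bound $g_H(n,k)\ge1$ suffices. □

## References

[BB26] M. Bierbaumer and M. Bucić, *Polylogarithmic bound for the Gyárfás–Sumner conjecture*, arXiv:2611.06699, 2026.

[BlS23] E. Blais and C. Seth, *Testing graph properties with the container method*, Proc. 64th IEEE FOCS, 2023.

[BG03] A. Brieden and P. Gritzmann, *On the inapproximability of polynomial-programming, the geometry of stable sets, and the power of relaxation*, In: Discrete and Computational Geometry (B. Aronov et al., eds.), Springer, 2003.

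[BuS23] M. Bucić and B. Sudakov, *Large independent sets from local considerations*, Combinatorica **43** (2023); arXiv:2007.03667.

[Erd59] P. Erdős, *Graph theory and probability*, Canad. J. Math. **11** (1959), 34–38.

[Erd62] P. Erdős, *On circuits and subgraphs of chromatic graphs*, Mathematika **9** (1962), 170–175.

[FR87] P. Frankl and V. Rödl, *Forbidden intersections*, Trans. Amer. Math. Soc. **300** (1987), 259–286.

[GLS93] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, 2nd ed., Springer, Berlin, 1993.

[Gyá75] A. Gyárfás, *On Ramsey covering-numbers*, In: Infinite and Finite Sets, vol. II, North-Holland, 1975, pp. 801–816.

[KMS98] D. Karger, R. Motwani, and M. Sudan, *Approximate graph coloring by semidefinite programming*, J. ACM **45** (1998), 246–265.

[KW82] D.J. Kleitman and K.J. Winston, *On the number of graphs without 4-cycles*, Discrete Math. **41** (1982), 167–172.

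[LR94] N. Linial and Y. Rabinovich, *Local and global clique numbers*, J. Combin. Theory Ser. B **61** (1994), 5–15.

[LS91] L. Lovász and A. Schrijver, *Cones of matrices and set-functions and 0-1 optimization*, SIAM J. Optim. **1** (1991), 166–190.

[Ngu25] T.H. Nguyen, *Polynomial $\chi$-boundedness for excluding $P_5$*, arXiv:2512.24907.

[NSS24] T. Nguyen, A. Scott, and P. Seymour, *Trees and near-linear stable sets*, arXiv:2409.09397, 2024.

[Sum81] D.P. Sumner, *Subtrees of a graph and chromatic number*, In: The Theory and Applications of Graphs, Wiley, 1981, pp. 557–576.

[VV86] L.G. Valiant and V.V. Vazirani, *NP is as easy as detecting unique solutions*, Theoret. Comput. Sci. **47** (1986), 85–93.
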